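# Uniform Estimation with Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

For any norm, the sample complexity of estimating a fixed parameter is governed by the squared Gaussian width of its error cone. We ask what it costs for one design matrix to serve *all* parameters whose squared width is at most $k$, and answer the question for arbitrary norms. For regularized error sets with constant $\beta$, order $\beta^2k$ samples suffice, and this order is optimal. For constrained error sets, no number of samples depending only on $k$ gives exact uniform recovery. Nevertheless, $n$ noiseless Gaussian samples recover all these parameters to relative error $(k/n)^{(1-o(1))n/k}$, as $k$ and $n/k$ grow. The exponent is sharp, including its constant: for some norms, no design matrix does better. The bounds involve neither the ambient dimension nor any assumption on the size of the parameter class. The main step shows that a small number of error cones accounts for all the others, using a random projection and an economical covering of the projected norm ball.

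## 1 Introduction

Consider the linear model $y=X\theta^*+\omega$ with $X\in\mathbb R^{n\times p}$, and a norm $R$ with dual norm $R^*$ and unit ball $\Omega_R$. Two standard estimators of $\theta^*$ are the regularized estimator and the generalized Dantzig selector [8]:

$$\hat\theta_{\lambda_n}\in\arg\min_\theta\ \frac1{2n}\|y-X\theta\|_2^2+\lambda_nR(\theta),\tag{1}$$

$$\hat\theta_{\gamma_n}\in\arg\min_\theta\ R(\theta)\quad\text{s.t.}\quad R^*\big(X^T(y-X\theta)/n\big)\le\gamma_n.\tag{2}$$

Banerjee, Chen, Fazayeli and Sivakumar [4] analyzed (1) for any norm through the restricted error sets

$$E(\theta,\beta)=\{\Delta: R(\theta+\Delta)\le R(\theta)+R(\Delta)/\beta\},\qquad \beta>1.$$

The case $\beta=\infty$ is the error set of constrained estimators such as (2). Put

$$A(\theta,\beta)=\operatorname{cone}(E(\theta,\beta))\cap B_2^p.$$

An isotropic sub-Gaussian design satisfies the restricted eigenvalue (RE) condition at $\theta^*$ once $n$ is of order $w^2(A(\theta^*,\beta))$, where $w$ is the Gaussian width [4]. For Gaussian designs and $\beta=\infty$, the same quantity locates the phase transition for exact recovery [2, 7].

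These guarantees hold *for each* $\theta^*$, fixed before $X$ is drawn. They also let the norm define its own class of structured parameters,

$$\Theta(k,\beta)=\{\theta\neq0:\ w^2(A(\theta,\beta))\le k\}.$$

We ask whether a single design works *for all* of $\Theta(k,\beta)$.

For the $L_1$ norm, this is the comparison of weak and strong thresholds [9]. General results need separate information on the parameter class. McCoy and Tropp [15] use a union bound over a finite family of cones. The closest work is that of Genzel and Stollenwerk [11, Proposition 3.2]. They bound the joint width of a class $\mathcal X$ at accuracy $\epsilon$ by the individual widths plus a term of order $w(\mathcal X)/\epsilon$, which costs $w^2(\mathcal X)/\epsilon^2$ samples. The recent uniform guarantees of Abdalla, Balan and Chen [1] take both the joint width and the covering numbers of $\mathcal X$ as inputs. We show that the individual widths alone control the joint width, at a cost logarithmic in $1/\epsilon$.

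**Joint error set:** For $\epsilon\ge0$, we collect the directions of all errors of relative size above $\epsilon$:

$$U(k,\beta,\epsilon)=\Big\{\frac{\Delta}{\|\Delta\|_2}:\ \theta\in\Theta(k,\beta),\ \Delta\in E(\theta,2\beta),\ \|\Delta\|_2>\epsilon\|\theta\|_2\Big\}.$$

Passing from $\beta$ to $2\beta$ amounts to doubling $\lambda_n$, and changes nothing when $\beta=\infty$. For finite $\beta$, some slack of this kind is necessary (Proposition 1).

**Regularized error sets:** For any norm and any finite $\beta$,

$$w(U(k,\beta,0))\le(2\beta+3)\sqrt k.$$

Thus the sample complexity in [4] is already a uniform one, up to a factor depending only on $\beta$.

**Constrained error sets:** For $\beta=\infty$, the width of $U(k,\infty,0)$ can be arbitrarily large. At positive accuracy, however, as $k\to\infty$ and $\epsilon\to0$,

$$\sup_{p,R}\ w^2(U(k,\infty,\epsilon))=(1+o(1))\,k\log(1/\epsilon).$$

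**Combined guarantee:** For isotropic sub-Gaussian designs, the usual error bounds hold on all of $\Theta(k,\beta)$, up to an error floor $\epsilon\|\theta^*\|_2$, once

$$n\gtrsim k\min\{\beta^2,\log(1/\epsilon)\}.$$

For Gaussian designs the floor can be lowered to $(k/n)^{(1-o(1))n/k}$. In the worst case over norms and $\beta$, no design improves this exponent.

Section 2 bounds the joint error set, and Section 3 shows that the bounds are sharp. Section 4 gives the recovery guarantees, Section 5 gives examples, and Section 6 concludes. Proofs of the general results are in the appendix.

Throughout, $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$ with $g\sim N(0,I)$, and $w(\emptyset)=0$. The set $\operatorname{cone}(S)=\{tu:t\ge0,u\in S\}$ need not be convex. The norm compatibility constant is $\psi(S)=\sup_{u\in S\setminus\{0\}}R(u)/\|u\|_2$. We assume $k\ge1$. The letter $c$ denotes an absolute constant that may change between occurrences, and $c_\eta\ge1$ depends only on $\eta$.

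## 2 The Joint Error Set

### 2.1 Regularized Error Sets

Our first result places a localized width of the norm ball between the widths of two regularized error cones.

**Theorem 1.** *Let $R$ be any norm, $\theta\ne0$, $1<\beta<\infty$, and $\psi=\psi(E(\theta,2\beta))$. Then*

$$w(A(\theta,2\beta))\le w(\psi\,\Omega_R\cap B_2^p)\le(2\beta+3)\,w(A(\theta,\beta)).\tag{3}$$

*Consequently, $w(U(k,\beta,0))\le(2\beta+3)\sqrt k$.*

The sets $\psi\,\Omega_R\cap B_2^p$ are familiar from the width property in compressed sensing [6, 12] and from the analysis of regularization in [13]. The first inequality in (3) is an inclusion. The second is its converse: up to a change in $\beta$, the width of a regularized error cone depends on $\theta$ only through one number, the compatibility constant.

### 2.2 Constrained Error Sets

Theorem 1 says nothing as $\beta\to\infty$. The next result holds for all $\beta$, including $\beta=\infty$.

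**Theorem 2.** *Let $R$ be any norm, $\beta\in(1,\infty]$, $\epsilon\in(0,1/2]$ and $\eta\in(0,1]$. If $\Theta(k,\beta)$ is nonempty, it contains points $\theta_1,\dots,\theta_N$ such that*

$$\log N\le\tfrac12\big((1+\eta)\sqrt k+4\big)^2\log\frac{c}{\eta\epsilon}\tag{4}$$

*and*

$$U(k,\beta,\epsilon)\subseteq\bigcup_{j=1}^N\big(2A(\theta_j,\beta)-A(\theta_j,\beta)\big).\tag{5}$$

*Consequently,*

$$w(U(k,\beta,\epsilon))\le3\sqrt k+\big((1+\eta)\sqrt k+4\big)\sqrt{\log\frac{c}{\eta\epsilon}}.\tag{6}$$

For $\beta=\infty$, error cones can change abruptly with $\theta$, so (5) is not a continuity statement. Its proof moves an error vector from one parameter to another by convexity. The number of cones needed is about $\epsilon^{-k/2}$, the square root of the size of an $\epsilon$-net in dimension $k$. This saving comes from the convex coverings of Arya, da Fonseca and Mount [3], and it gives the sharp constants below.

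## 3 Lower Bounds on the Joint Width

Let $W(k,\beta,\epsilon)$ be the supremum of $w^2(U(k,\beta,\epsilon))$ over all dimensions $p$ and all norms on $\mathbb R^p$.

**Theorem 3.** *(a) For $k\ge c$, $\beta\in(1,\infty]$ and $\epsilon\in[0,1/2]$,*

$$c^{-1}k\min\{\beta^2,\log(1/\epsilon)\}\le W(k,\beta,\epsilon)\le c\,k\min\{\beta^2,\log(1/\epsilon)\}.$$

*In particular, $W(k,\infty,0)=\infty$.*

*(b) Let $\eta\in(0,1)$ and $\epsilon>0$. If $k\ge c_\eta$, $\log(1/\epsilon)\ge c_\eta$ and $\beta^2\ge c_\eta\log(1/\epsilon)$, then*

$$(1-\eta)\,k\log(1/\epsilon)\le W(k,\beta,\epsilon)\le(1+\eta)\,k\log(1/\epsilon).$$

The same construction shows that the last assertion of Theorem 1 fails if the same $\beta$ is used in the hypothesis and the conclusion.

**Proposition 1.** *For every finite $\beta>1$ and integer $q\ge4$, there is a norm on $\mathbb R^{q+2}$ for which*

$$w\Big(\bigcup_{\theta\in\Theta(36,\beta)}A(\theta,\beta)\Big)\ge\sqrt{2q/\pi}.$$

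## 4 Restricted Eigenvalue Conditions and Recovery Guarantees

**Sub-Gaussian designs:** The width bounds give an RE condition on a single event, shared by all parameters in the class.

**Theorem 4.** *Let $X$ have independent isotropic rows of sub-Gaussian norm at most $\kappa$. Let $R$ be any norm, $\beta\in(1,\infty]$, $\epsilon\in[0,1/2]$, and*

$$n\ge c\kappa^4k\min\{\beta^2,\log(1/\epsilon)\}.$$

*With probability at least $1-2e^{-n/(c\kappa^4)}$, we have $\frac1n\|Xu\|_2^2\ge\frac12$ for all $u\in U(k,\beta,\epsilon)$. On this event, the following hold for all $\theta^*\in\Theta(k,\beta)$ and all $\omega\in\mathbb R^n$.*

*(a) If $\beta<\infty$, $\lambda_n>0$ and $\lambda_n\ge2\beta R^*(X^T\omega/n)$, every solution of (1) satisfies*

$$\|\hat\theta_{\lambda_n}-\theta^*\|_2\le\max\{6\psi(E(\theta^*,2\beta))\lambda_n,\ \epsilon\|\theta^*\|_2\}.$$

*(b) If $\gamma_n\ge R^*(X^T\omega/n)$, every solution of (2) satisfies*

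$$\|\hat\theta_{\gamma_n}-\theta^*\|_2\le\max\{4\psi(E(\theta^*,\infty))\gamma_n,\ \epsilon\|\theta^*\|_2\}.$$

For independent sub-Gaussian noise, $R^*(X^T\omega/n)$ is at most of order $w(\Omega_R)/\sqrt n$ [4, Theorem 4], on an event that does not involve $\theta^*$. Hence the error bound of [4] survives even when $\theta^*$ is chosen after seeing both $X$ and $\omega$.

**Gaussian designs:** When $\omega=0$ and $\gamma_n=0$, the estimator (2) becomes

$$\hat\theta\in\arg\min\{R(\theta):X\theta=X\theta^*\}.\tag{7}$$

For each fixed $\theta^*\in\Theta(k,\infty)$, slightly more than $k$ Gaussian samples give $\hat\theta=\theta^*$ with high probability [7]. The next theorem determines the accuracy available for all $\theta^*$ at once.

**Theorem 5.** *Let $\eta\in(0,1)$, $k\ge c_\eta$ and $n\ge c_\eta k$.*

*(a) Let $R$ be any norm, $\beta\in(1,\infty]$, and $\epsilon=(k/n)^{(1-\eta)n/k}$. If $X$ has independent $N(0,1)$ entries, then with probability at least $1-e^{-n}$ we have $\|Xu\|_2\ge\sqrt k$ on $U(k,\beta,\epsilon)$. In particular, for all $\theta^*\in\Theta(k,\beta)$, every solution of (7) satisfies*

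$$\|\hat\theta-\theta^*\|_2\le(k/n)^{(1-\eta)n/k}\,\|\theta^*\|_2.$$

*(b) There is a norm on $\mathbb R^p$, with $p\le n+k$, that has the following property whenever $\beta^2\ge c_\eta n/k$. For every matrix $X\in\mathbb R^{n\times p}$, there is $\theta^*\in\Theta(k,\beta)$ for which every solution of (7) satisfies*

$$\|\hat\theta-\theta^*\|_2\ge(k/n)^{(1+\eta)n/k}\,\|\theta^*\|_2.$$

Part (b) includes designs tailored to the norm. By adding zero rows, it also shows that for large $k$ and $\beta$, exact uniform recovery by (7) can require order $\beta^2k$ samples. This matches Theorem 4 with $\epsilon=0$.

## 5 Examples and Applications

**Total variation on a graph:** Let

$$R(\theta)=\sum_ib_i|\theta_i|+\sum_{i<j}b_{ij}|\theta_i-\theta_j|,$$

with any nonnegative weights that make $R$ a norm. The directional derivative $\phi_\theta$ of $R$ at $\theta$ depends only on the signs of the numbers $\theta_i$ and $\theta_i-\theta_j$. We have $\phi_\theta(\Delta)\le R(\theta+\Delta)-R(\theta)$, with equality for small $\Delta$. Hence

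$$\operatorname{cone}(E(\theta,\beta))=\{\Delta:\phi_\theta(\Delta)\le R(\Delta)/\beta\}$$

also depends only on these signs.

Every sign pattern is realized by an integer vector $\tilde\theta\in[-p,p]^p$. At $\tilde\theta$, the equality above holds whenever $\|\Delta\|_2\le1/2$. Since $\|\tilde\theta\|_2\le p^{3/2}$, we get

$$U(k,\beta,0)=U\big(k,\beta,1/(3p^{3/2})\big).$$

By Theorem 4, $O(k\log(2p))$ samples give the RE condition on this set, and hence *exact* recovery of all of $\Theta(k,\infty)$. This holds for every weighted graph and needs no count of jump patterns.

**Regularized versus constrained cones:** Theorem 1 of [4] compares the widths of the two kinds of error sets at a radius $\rho$, with a factor that diverges as $\rho\to0$. Inequality (3) shows that the cones themselves can be far apart. Let $p=m^2\ge4$ and

$$R(\theta)=|\theta_1|+\sum_{i<p}|\theta_{i+1}-\theta_i|.$$

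Then $\Omega_R=\operatorname{conv}\{\pm s_j\}$, where $s_j$ is the indicator vector of $\{j,\dots,p\}$. Take $\theta^*=s_1$.

If $u\in A(\theta^*,\infty)$, then $-u$ is a nonnegative combination of the vectors $s_1\pm s_j$. So $-u=a+b$, where $a\ge0$ is nonincreasing and $b\ge0$ is nondecreasing. Both have Euclidean norm at most 1. The monotone cone has statistical dimension $\sum_{i\le p}1/i$ [2], which gives

$$w^2(A(\theta^*,\infty))\le4(1+\log p).$$

On the other hand, $-e_1\in E(\theta^*,\infty)$, so $\psi(E(\theta^*,2\beta))\ge2$. The set $2\Omega_R\cap B_2^p$ contains every vector that equals $\pm1/m$ on each of $m$ consecutive blocks of length $m$. These vectors have width $\sqrt{2m/\pi}$, and (3) gives

$$w^2(A(\theta^*,\beta))\ge\frac{2\sqrt p}{\pi(2\beta+3)^2}.$$

Thus, at a single parameter, the regularized cone already pays the $\sqrt p$ cost known for uniform total variation recovery [5]. The constrained cone has the logarithmic behavior of non-uniform results [10].

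| Norm | Class | Accuracy | Samples for all parameters |
|---|---|---|---|
| Worst case | $\Theta(k,\beta)$, $\beta$ large and finite | Exact | Of order $\beta^2k$ |
| Worst case | $\Theta(k,\infty)$ | Exact | Not bounded in terms of $k$ |
| Worst case | $\Theta(k,\infty)$ | Relative error $\epsilon\to0$ | $(1+o(1))\,k\,\dfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ |
| Graph total variation | $\Theta(k,\infty)$ | Exact | $O(k\log(2p))$ |

*Table 1: Uniform sample complexity of (7) for Gaussian designs and $k\to\infty$. In every row, about $k$ samples suffice for each fixed parameter.*

## 6 Conclusions

For any norm, the parameters that are individually easy to estimate are also easy to estimate simultaneously. Uniformity costs a factor of order $\beta^2$ in samples, or alternatively an error floor that is exponentially small in $n/k$. The lower bounds on recovery concern norm minimization and leave room for other decoders. We have determined the sharp exponent for Gaussian designs, and it remains open which other random designs attain it.

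# Appendix

## A Background and Preliminaries

The Gaussian width is monotone, translation invariant and positively homogeneous. It does not increase under orthogonal projections, and $w(S-S')=w(S)+w(S')$. For $S_1,\dots,S_N\subseteq B_2^p$, Gaussian concentration gives

$$w\Big(\bigcup_jS_j\Big)\le\max_jw(S_j)+\sqrt{2\log N}.\tag{8}$$

Let $G$ be an $m\times p$ standard Gaussian matrix. We use the following standard results [7, 17].

**Gordon's inequality:** If $S\subseteq S^{p-1}$, then $\inf_{u\in S}\|Gu\|_2\ge\sqrt{m-1}-w(S)-t$ with probability at least $1-e^{-t^2/2}$.

**Chevet's inequality:** If $S\subseteq rB_2^p$, then $\mathbb E\sup_{u\in S}\|Gu\|_2\le w(S)+r\sqrt m$.

**Sudakov's inequality:** A bounded set $S$ contains an $r$-net of size at most $\exp(c\,w^2(S)/r^2)$.

We also need two more recent results.

**Matrix deviation inequality** [14]: For $X$ as in Theorem 4 and $S\subseteq S^{p-1}$, with probability at least $1-2e^{-t^2}$,

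$$\sup_{u\in S}\big|\|Xu\|_2-\sqrt n\big|\le c\kappa^2(w(S)+t).$$

**Economical covering theorem** [3]: Let $K$ be an origin-symmetric convex body in a space of dimension at most $m$, and let $\tau\in(0,1]$. Then $K$ can be covered by at most $(c/\tau)^{m/2}$ cells $z_i+Q_i$, where each $Q_i$ is convex, $Q_i=-Q_i$, and $z_i+2Q_i\subseteq(1+\tau)K$.

The bound proved in [3] is the slightly stronger $2^{O(m)}\tau^{-(m-1)/2}$, and the cells are Macbeath regions. The elementary covering by $(5/\tau)^m$ translates of $(\tau/2)K$ would give all our results except the sharp constants in Theorems 2, 3(b) and 5(a).

## B The Joint Error Set

### B.1 Proof of Theorem 1

By the definition of $\psi$, we have $A(\theta,2\beta)\subseteq\psi\,\Omega_R\cap B_2^p$. This gives the first inequality.

For the second, take a nonzero $\Delta\in E(\theta,2\beta)$, and put $r=R(\Delta)/\|\Delta\|_2$ and $t=1/(2\beta+2)$. Given $v\in r\Omega_R\cap B_2^p$, let $\Delta'=\Delta+t\|\Delta\|_2v$. Since $R(\Delta'-\Delta)\le tR(\Delta)$,

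$$R(\theta+\Delta')-R(\theta)\le\Big(\frac1{2\beta}+t\Big)R(\Delta)=\frac{1-t}{\beta}R(\Delta)\le\frac{R(\Delta')}{\beta}.$$

Thus $\Delta'\in E(\theta,\beta)$. Also $\|\Delta'\|_2\le(1+t)\|\Delta\|_2$, so

$$\frac{1}{1+t}\Big(\frac{\Delta}{\|\Delta\|_2}+t\,(r\Omega_R\cap B_2^p)\Big)\subseteq A(\theta,\beta).$$

As $(1+t)/t=2\beta+3$, we obtain $w(r\Omega_R\cap B_2^p)\le(2\beta+3)w(A(\theta,\beta))$.

The sets $r\Omega_R\cap B_2^p$ increase with $r$. Their width is continuous in $r$, because $r'\Omega_R\cap B_2^p\subseteq(r'/r)(r\Omega_R\cap B_2^p)$ for $r'\ge r$. Taking the supremum over $\Delta$ proves (3).

Finally, let $\bar\psi$ be the supremum of $\psi(E(\theta,2\beta))$ over $\theta\in\Theta(k,\beta)$. Then $U(k,\beta,0)\subseteq\bar\psi\,\Omega_R\cap B_2^p$. By (3) and continuity, this set has width at most $(2\beta+3)\sqrt k$. ∎

### B.2 Proof of Theorem 2

Since $E(t\theta,\beta)=tE(\theta,\beta)$ for $t>0$, it suffices to consider

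$$\Theta_1=\{\theta\in\Theta(k,\beta):R(\theta)=1\}.$$

For $\theta,\theta'\in\Theta_1$, say that $\theta'$ *anchors* $\theta$ if there are $\mu\in[1/5,1]$ and $z\in\Omega_R$ with

$$\|\mu\theta+(1-\mu)z-\theta'\|_2\le\epsilon\|\theta\|_2/15.$$

Every point anchors itself. We first show that an anchor accounts for the errors of the points it anchors.

**Lemma 1.** *Suppose $\theta'$ anchors $\theta$, $\Delta\in E(\theta,2\beta)$ and $\|\Delta\|_2>\epsilon\|\theta\|_2$. Then $\Delta/\|\Delta\|_2\in2A(\theta',\beta)-A(\theta',\beta)$.*

*Proof:* Put $a=\mu\theta+(1-\mu)z$, $h=a-\theta'$ and $D=\mu\Delta$. Since $R(a)\le1$, we have $h\in E(\theta',\infty)\subseteq E(\theta',\beta)$. Moreover,

$$R(a+D)\le\mu R(\theta+\Delta)+1-\mu\le1+\frac{R(D)}{2\beta}.$$

The identity $2D=3(D+h)-(D+3h)$ shows that $R(D+sh)\ge R(D)/2$ for some $s\in\{1,3\}$. For this $s$, convexity gives

$$R\Big(\theta'+\frac{D+sh}{s}\Big)=R\Big(a+\frac Ds\Big)\le1+\frac{R(D)}{2\beta s}\le1+\frac1\beta R\Big(\frac{D+sh}{s}\Big).$$

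Hence both $D+sh$ and $sh$ lie in $\operatorname{cone}(E(\theta',\beta))$. Finally, $\|sh\|_2\le\epsilon\|\theta\|_2/5\le\|D\|_2$, so

$$\frac{\Delta}{\|\Delta\|_2}=\frac{D+sh}{\|D\|_2}-\frac{sh}{\|D\|_2}\in2A(\theta',\beta)-A(\theta',\beta).\qquad∎$$

Next we show that few anchors are needed.

**Lemma 2.** *There are $\theta_1,\dots,\theta_N\in\Theta_1$, with $N$ satisfying (4), such that every point of $\Theta_1$ is anchored by one of them.*

*Proof:* We choose the points successively. At stage $j$, consider the points of $\Theta_1$ not anchored by $\theta_1,\dots,\theta_{j-1}$, and stop if there are none. Otherwise, choose among them a point $\theta_j$ whose Euclidean norm is at most twice the infimum of their Euclidean norms. This infimum is positive because $R=1$ on $\Theta_1$. For $i<j$ we then have

$$\|\theta_i\|_2\le2\|\theta_j\|_2,\qquad\theta_i\text{ does not anchor }\theta_j.\tag{9}$$

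We bound the length $N$ of any finite sequence satisfying (9). This also proves that the process stops.

*Step 1: A random projection.* Let $m=\lceil((1+\eta)\sqrt k+3)^2\rceil$, so that

$$\sqrt m\le(1+\eta)\sqrt k+4\le6\sqrt k.$$

Call an $m\times p$ matrix $G$ *good* for $i$ if

$$\|Gh\|_2\ge\eta\sqrt k\,\|h\|_2\ \text{ for all }h\in E(\theta_i,\infty),\qquad\|G\theta_i\|_2\le2\sqrt m\,\|\theta_i\|_2.$$

Let $G$ be standard Gaussian. We have $\sqrt{m-1}\ge(1+\eta)\sqrt k+2$ and $w(A(\theta_i,\infty))\le\sqrt k$. By Gordon's inequality, the first condition fails with probability at most $e^{-2}$. By Markov's inequality, the second fails with probability at most $1/4$. Hence some matrix $G$ is good for at least $N/2$ indices. Fix such a matrix.

*Step 2: Covering the projected ball.* Apply the economical covering theorem to $K=G\Omega_R$, within its linear span, with $\tau=\eta\epsilon/240$. If $x$ and $x'$ lie in the same cell $z_0+Q$, then

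$$\tfrac32x'-\tfrac12x\in z_0+2Q\subseteq(1+\tau)K.$$

*Step 3: Good indices occupy different cells.* Suppose that $i<j$ are good and that $G\theta_i$ and $G\theta_j$ share a cell. By Step 2, there is $z\in\Omega_R$ with

$$3G\theta_i=G\theta_j+2(1+\tau)Gz.$$

Put $\mu=1/(3+2\tau)\ge1/5$ and $h=\mu\theta_j+(1-\mu)z-\theta_i$. Then $h\in E(\theta_i,\infty)$ and $Gh=-\frac{2\tau}{3+2\tau}G\theta_i$. Since $G$ is good for $i$, (9) gives

$$\eta\sqrt k\,\|h\|_2\le\|Gh\|_2\le\frac{2\tau}3\cdot12\sqrt k\cdot2\|\theta_j\|_2=16\tau\sqrt k\,\|\theta_j\|_2.$$

Thus $\|h\|_2\le\epsilon\|\theta_j\|_2/15$, and $\theta_i$ anchors $\theta_j$. This contradicts (9).

It follows that $N/2\le(c/\tau)^{m/2}$, which gives (4) after enlarging $c$. ∎

Lemmas 1 and 2 give (5). Each set

$$S_j=U(k,\beta,\epsilon)\cap\big(2A(\theta_j,\beta)-A(\theta_j,\beta)\big)\tag{10}$$

lies in the unit sphere and has width at most $3\sqrt k$. Now (8) gives (6), completing the proof of Theorem 2. ∎

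## C Lower Bounds on the Joint Width

### C.1 A Family of Norms

All our lower bounds use one construction. It attaches a prescribed descent direction to each of many points on a low-dimensional sphere.

**Lemma 3.** *Let $d,q\ge2$, $\alpha\in(0,1/2]$ and $u_1,\dots,u_N\in S^{q-1}$. Put*

$$\delta=\tfrac18(4N)^{-2/(d-1)},\qquad t=\alpha\delta/4.$$

*There are a norm $R\le(2/\alpha)\|\cdot\|_2$ on $\mathbb R^d\times\mathbb R^q$ and points $\theta_1,\dots,\theta_N$ with $R(\theta_j)=\|\theta_j\|_2=1$ such that:*

*(i) if $\beta\ge1/\alpha$, then $w(A(\theta_j,\beta))\le\sqrt{d+1}+4\alpha\sqrt q$;*

*(ii) if $u\in S^{q-1}$ and $\|u-u_j\|_2\le\alpha/2$, then $R(\theta_j+(0,tu))\le1-t/4$.*

*Proof:* Take a maximal family $a_1,\dots,a_M\in S^{d-1}$ with $|\langle a_i,a_j\rangle|\le1-\delta$ for $i\ne j$. Every unit vector is within $r=\sqrt{2\delta}$ of some $\pm a_i$. So $2M$ balls of radius $2r$ cover the shell $\{1-r\le\|x\|_2\le1\}$. Comparing volumes gives $2M(2r)^d\ge1-(1-r)^d\ge r$. Hence $M\ge\frac14(8\delta)^{-(d-1)/2}=N$.

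Let $P_i$ be the orthogonal projection of $\mathbb R^q$ onto $u_i^\perp$. Define

$$f_i(x,v)=|\langle a_i,x\rangle-\langle u_i,v\rangle|+\frac{\|P_iv\|_2}{\alpha},\qquad R=\max\Big\{\tfrac12\|\cdot\|_2,\ f_1,\dots,f_N\Big\},$$

and set $\theta_j=(a_j,0)$. Each $f_i$ is a seminorm bounded by $(\sqrt2+1/\alpha)\|\cdot\|_2\le(2/\alpha)\|\cdot\|_2$. At $\theta_j$, the term $f_j$ equals 1 and every other term is at most $1-\delta$.

(i) If $\Delta=(x,v)\in E(\theta_j,\beta)$ and $\beta\ge1/\alpha$, then

$$1-\sqrt2\|\Delta\|_2+\frac{\|P_jv\|_2}{\alpha}\le R(\theta_j+\Delta)\le1+2\|\Delta\|_2.\tag{11}$$

So $\|P_jv\|_2\le4\alpha\|\Delta\|_2$. Thus $A(\theta_j,\beta)$ lies in the sum of the unit ball of $\mathbb R^d\times\operatorname{span}(u_j)$ and $\{0\}\times4\alpha B_2^q$. This gives the width bound.

(ii) We have $\langle u,u_j\rangle\ge3/4$ and $\|P_ju\|_2\le\alpha/2$. Hence $f_j(a_j,tu)\le1-3t/4+t/2=1-t/4$. Every other term is at most $1-\delta+2t/\alpha=1-\delta/2\le1-t/4$. ∎

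For Theorems 3 and 5, we fix $\zeta\in(0,1/10]$, assume $k\ge3/\zeta$, and choose

$$d=\lfloor(1-\zeta)^2k\rfloor-1,\qquad\alpha=\frac\zeta4\sqrt{k/q},\qquad q\ge k.\tag{12}$$

Then $d-1\ge(1-3\zeta)k$. By (i), every $\theta_j$ lies in $\Theta(k,\beta)$ when $\beta\ge1/\alpha$.

### C.2 Proof of Theorem 3

The upper bound in (a) follows from Theorem 1 and from (6) with $\eta=1$. The upper bound in (b) follows from (6) with $\eta/8$ in place of $\eta$, once $k$ and $\log(1/\epsilon)$ are large.

For the lower bound in (b), let $L=\log(1/\epsilon)$ and $\zeta=\eta/10$. Fix an integer $b\ge2$, depending only on $\zeta$, with $\mathbb E\max_{i\le b}g_i\ge(1-\zeta)\sqrt{2\log b}$. With $d$ as in (12), put

$$\ell=\Big\lfloor\frac{(1-\zeta)(d-1)L}{2\log b}\Big\rfloor,\qquad q=b\ell,\qquad N=b^\ell.$$

Split the coordinates of $\mathbb R^q$ into $\ell$ blocks of size $b$. Let $u_1,\dots,u_N$ be the vectors with exactly one nonzero entry, equal to $\ell^{-1/2}$, in each block.

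Up to factors depending only on $\zeta$, $q$ is of order $kL$. So $q\ge k$ for large $L$, and $\alpha$ in (12) is of order $L^{-1/2}$. The hypothesis on $\beta$ therefore gives $\beta\ge1/\alpha$.

Apply Lemma 3. The choice of $\ell$ gives $\delta\ge\epsilon^{1-\zeta}/32$, so $t\ge\alpha\epsilon^{1-\zeta}/128>\epsilon$ for large $L$. By (ii), each $(0,u_j)$ lies in $U(k,\beta,\epsilon)$. Therefore, for large $L$,

$$w^2(U(k,\beta,\epsilon))\ge\ell\big(\mathbb E\max_{i\le b}g_i\big)^2\ge(1-\zeta)^2\,2\ell\log b\ge(1-7\zeta)kL.$$

For the lower bound in (a), let $c_*$ be the constant in (b) for $\eta=1/2$, and put $L'=\min\{\log(1/\epsilon),\beta^2/c_*\}$. The set $U(k,\beta,\epsilon)$ grows as $\epsilon$ decreases. If $c_*\le L'<\infty$, apply (b) at accuracy $e^{-L'}\ge\epsilon$. If $L'=\infty$, apply it at accuracies tending to zero.

If $L'<c_*$, then $\min\{\beta^2,\log(1/\epsilon)\}\le c_*^2$, and it suffices to show $W\ge k/2$. Take the Euclidean norm with $p=\lfloor k\rfloor$. Every nonzero $\theta$ lies in $\Theta(k,\beta)$. The choice $\Delta=-\theta$ shows that $U(k,\beta,\epsilon)=S^{p-1}$, whose squared width is at least $p-1\ge k/2$. ∎

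### C.3 Proof of Proposition 1

Take the norm $R$ constructed in Lemma 3 with $d=2$, $\alpha=q^{-1/2}$ and $\{u_j\}=\{\pm q^{-1/2}\}^q$. Define $M$ by $2/\alpha+M/\beta=M$, and let

$$\tilde R(x,v)=\max\{R(x,v)+M\|v\|_2/\beta,\ M\|v\|_2\}.$$

Since $R(x,v)\le\|x\|_2+(2/\alpha)\|v\|_2$, we have $\tilde R(x,v)\le\|x\|_2+M\|v\|_2$. Also $\tilde R(0,v)=M\|v\|_2$ and $\tilde R(\theta_j)=1$. In the rest of this proof, error sets refer to $\tilde R$.

If $\Delta=(x,v)\in E(\theta_j,\beta)$, then

$$R(\theta_j+\Delta)+M\|v\|_2/\beta\le1+(\|x\|_2+M\|v\|_2)/\beta.$$

So (11) holds, and $w(A(\theta_j,\beta))\le\sqrt3+4<6$.

For $0<s\le\min\{t,1/M\}$, part (ii) and convexity give $R(\theta_j+(0,su_j))\le1$. Hence

$$\tilde R(\theta_j+(0,su_j))\le1+Ms/\beta=\tilde R(\theta_j)+\tilde R(0,su_j)/\beta.$$

Thus $(0,u_j)\in A(\theta_j,\beta)$ for every $j$. The set of these vectors has width $\sqrt{2q/\pi}$. ∎

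## D Restricted Eigenvalue Conditions and Recovery Guarantees

### D.1 Proof of Theorem 4

Theorems 1 and 2 give $w^2(U(k,\beta,\epsilon))\le ck\min\{\beta^2,\log(1/\epsilon)\}$. The RE condition follows from the matrix deviation inequality, with $t$ a small multiple of $\sqrt n/\kappa^2$.

The rest is the deterministic argument of [4, 8]. Let $\Delta$ be the estimation error. We may assume $\|\Delta\|_2>\epsilon\|\theta^*\|_2$.

(a) Comparing the objective of (1) at $\hat\theta_{\lambda_n}$ and at $\theta^*$ gives

$$\frac{\|X\Delta\|_2^2}{2n}\le\lambda_n\Big(\frac{R(\Delta)}{2\beta}+R(\theta^*)-R(\theta^*+\Delta)\Big).$$

The left side is nonnegative, so $\Delta\in E(\theta^*,2\beta)$ and the RE condition applies. The right side is at most $\frac32\lambda_nR(\Delta)$. Hence $\frac14\|\Delta\|_2^2\le\frac32\lambda_n\psi(E(\theta^*,2\beta))\|\Delta\|_2$.

(b) Since $\theta^*$ is feasible for (2), we have $\Delta\in E(\theta^*,\infty)\subseteq E(\theta^*,2\beta)$ and $R^*(X^TX\Delta/n)\le2\gamma_n$. Hence

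$$\tfrac12\|\Delta\|_2^2\le\tfrac1n\|X\Delta\|_2^2\le2\gamma_nR(\Delta)\le2\gamma_n\psi(E(\theta^*,\infty))\|\Delta\|_2.\qquad∎$$

### D.2 Proof of Theorem 5

For the sharp exponent, we need a failure probability smaller than $e^{-cn}$ on each set in (10). For the event that a random kernel meets a convex cone, tails of this type follow from the work of McCoy and Tropp [16]. Our sets need not be convex, so we argue directly.

**Lemma 4.** *Let $k\le n$, and let $S\subseteq S^{p-1}$ satisfy $w(S)\le3\sqrt k$. For a standard Gaussian $X\in\mathbb R^{n\times p}$,*

$$\mathbb P\Big(\inf_{u\in S}\|Xu\|_2\le\sqrt k\Big)\le(ck/n)^{n/2}.$$

*Proof:* Let $r=\sqrt{k/n}$. By Sudakov's inequality, $S$ contains an $r$-net of size at most $e^{cn}$. Fix a net point $u_0$. Let $S_0=\{u\in S:\|u-u_0\|_2\le r\}$, let $P$ be the orthogonal projection onto $u_0^\perp$, and put

$$Z=\sup_{u\in S_0}\|XPu\|_2.$$

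Then $Z$ is independent of $Xu_0$. We have $PS_0\subseteq rB_2^p$ and $w(PS_0)\le3\sqrt k$, so Chevet's inequality gives $\mathbb EZ\le4\sqrt k$. Since $Z$ is an $r$-Lipschitz function of $X$, Gaussian concentration gives

$$(\mathbb EZ^n)^{1/n}\le4\sqrt k+cr\sqrt n\le c\sqrt k.$$

For $u\in S_0$ we have $\langle u,u_0\rangle\ge1-r^2/2\ge1/2$, so $\|Xu\|_2\ge\frac12\|Xu_0\|_2-Z$. Bounding the Gaussian density by its maximum gives $\mathbb P(\|Xu_0\|_2\le s)\le(es^2/n)^{n/2}$ for all $s>0$. Conditioning on $Z$, we obtain

$$\mathbb P\Big(\inf_{u\in S_0}\|Xu\|_2\le\sqrt k\Big)\le(4e/n)^{n/2}\,\mathbb E(\sqrt k+Z)^n\le(ck/n)^{n/2}.$$

A union bound over the net changes only the constant $c$. ∎

We now prove the theorem. Write $L=\log(n/k)$.

(a) Apply Theorem 2 with $\eta/8$ in place of $\eta$. For large $k$, we have $((1+\eta/8)\sqrt k+4)^2\le(1+\eta)k$. Since $\log(1/\epsilon)=(1-\eta)nL/k$,

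$$\log N\le\tfrac12(1-\eta^2)\,nL+n\log(c/\eta).$$

Apply Lemma 4 to each set in (10). The total failure probability is at most

$$N(ck/n)^{n/2}\le\exp\big(-\tfrac12\eta^2nL+n\log(c/\eta)\big)\le e^{-n}$$

once $n/k\ge c_\eta$. The error $\Delta$ of (7) lies in $E(\theta^*,\infty)\cap\ker X$. Outside the failure event, $U(k,\beta,\epsilon)$ does not meet $\ker X$, so $\|\Delta\|_2\le\epsilon\|\theta^*\|_2$.

(b) Use (12) with $\zeta=\eta/10$ and $q=n+1$. Let $u_1,\dots,u_N$ be an $(\alpha/2)$-net of $S^{q-1}$ with $N\le(5/\alpha)^q$, and take the norm of Lemma 3. Its dimension is $p=d+q\le n+k$. Since $\alpha^{-2}\le32n/(\zeta^2k)$, the hypothesis on $\beta$ places every $\theta_j$ in $\Theta(k,\beta)$.

Let $X$ be any $n\times p$ matrix. As $q>n$, there is a unit vector $u\in\mathbb R^q$ with $X(0,u)=0$. Choose $j$ with $\|u-u_j\|_2\le\alpha/2$, and set $\theta^*=\theta_j$. Then $\theta^*+(0,tu)$ is feasible for (7). By (ii), every solution has $R(\hat\theta)\le1-t/4$. Since $R$ is $(2/\alpha)$-Lipschitz,

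$$\|\hat\theta-\theta^*\|_2\ge\frac{\alpha t}8=\frac{\alpha^2\delta}{32}.$$

Finally, for a constant $C_\zeta$ depending only on $\zeta$,

$$\log\frac{32}{\alpha^2\delta}\le\log\frac{256}{\alpha^2}+\frac{2\log4+(n+1)\log(25/\alpha^2)}{d-1}\le\frac nk\Big(\frac{L}{1-3\zeta}+C_\zeta\Big).$$

This is at most $(1+\eta)nL/k$ once $n/k\ge c_\eta$. Since $\|\theta^*\|_2=1$, the claim follows. ∎
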